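\documentclass[10pt,reqno]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,dsfont,booktabs,tcolorbox}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\WLr}{\mathcal{WL}_r}
\newcommand{\tWLr}{\widetilde{\mathcal{WL}_r}}
\newcommand{\one}{\mathds 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dcut}{\delta_{\square}}

\title{Graphon-signal analysis by random probes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Levie's analysis of message passing neural networks (MPNNs) rests on the theorem that the graphon-signal space is compact in cut distance, with an explicit covering number. We give a short proof of this theorem that uses no regularity lemma, energy increment or martingale. The proof matches the nodes of a graphon-signal with those of a random sample from it, according to their edges to a few random nodes. Two variance estimates show that a sample of $k$ nodes lies at expected cut distance at most $(\sqrt2+o(1))/\sqrt{\log_2k}$. This proves the sampling lemma directly, and the covering number follows by counting graphs on $k$ nodes. The regularity lemma becomes a corollary. We also give complete proofs of the Lipschitz, generalization and subsampling theorems for MPNNs.
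\end{abstract}

\section{Introduction}

A graph neural network is trained on finitely many graphs and then applied to others, often of different sizes. To explain why this can work, one looks for a metric on graphs with node features (graph-signals) that meets two competing demands. The network should vary slowly in the metric, and finitely many small balls should cover all possible inputs.

Levie \cite{Levie} showed that graphon theory supplies such a metric for message passing neural networks (MPNNs), the graphon-signal cut distance. The main theorem of that theory \cite[Theorem 3.6]{Levie} says that the graphon-signal space is compact and bounds its covering number. Its proof starts from a weak regularity lemma, obtained by an energy increment. The resulting partition is made equitable, carried to intervals by the isomorphism theorem for probability spaces, and used in a martingale argument. A separate proof, which imports a theorem on the cut norm of random submatrices, then shows that a graphon-signal is close to its random samples.

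In this paper we go in the opposite direction. We prove the sampling statement first, from elementary facts, and read off the rest. Choose a few random nodes, called \emph{probes}. The \emph{fingerprint} of a node records its rounded signal value and which probes it is adjacent to. The proof consists of two observations.

\begin{tcolorbox}
(1) A fingerprint estimates the fraction of nodes that are neighbors and lie in any given set. Hence, matching nodes with equal fingerprints aligns two graph-signals in cut distance.\newline
(2) There are few possible fingerprints. Hence, a large random sample has nearly the same fingerprint distribution as the graphon-signal it came from.
\end{tcolorbox}

Each observation is a variance estimate (Lemmas \ref{lem:match} and \ref{lem:hist}). Together they show that the simple graphs on $k$ nodes, with rounded signals, form a net of the whole space. This gives the covering number of \cite{Levie}, including the sharper exponent in its appendix. Compactness follows because the space is complete. The same computation gives the regularity and sampling lemmas \cite[Theorems 3.4 and 3.7]{Levie}, the latter with $\sqrt2+o(1)$ in place of the constant $15$. So that the whole theory can be checked in one place, we also prove the three MPNN theorems \cite[Theorems 4.1--4.3]{Levie}.

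\paragraph{Earlier proofs.}
For graphons without signals, compactness is due to Lov\'asz and Szegedy \cite{LS}, who used the weak regularity lemma of Frieze and Kannan \cite{FK}. This is the route of \cite{Levie} and of its extension \cite{RL}. Other proofs use ultraproducts \cite{ES}, exchangeable arrays \cite{DJ}, or entropy minimization over weak$^*$ limits \cite{DH}. The shortest proof we know is that of Regts and Schrijver \cite{RS}. They replace the martingale by a brief completeness argument, which we borrow. Their proof of total boundedness still uses the energy increment, and is not carried to an explicit covering number or a sampling bound. The standard proof of the sampling lemma \cite{BCLSV}, \cite[Lemma 10.16]{Lovasz} needs weak regularity, a cut norm sampling theorem originating in \cite{AFKK}, and a concentration bound for rounding edge weights. Our two observations replace all three. Table \ref{tab} summarizes the comparison.

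\paragraph{Sources of the ideas.}
Estimating neighbor counts from a small random set of nodes is the method of \cite{AKK,GGR}, and Ishigami \cite{Ishigami} builds regular partitions from adjacencies to random nodes. Our fingerprints are also related to decompositions of a measure by a noisy observation \cite{EM}, and to the randomized rounding in \cite{JSS}. Observation (2) is a finite analogue of the fast convergence of smoothed empirical measures \cite{GGNP}. The step we have not found in earlier work is to use fingerprints to couple a graphon with its sample, while keeping the probes as part of the randomness of the coupling. A fixed set of probes would have to be accurate for all test sets at once. Probes that remain random need only be accurate on average for each test set separately, and for that a variance bound suffices.

\begin{table}[ht]
\centering\small
\caption{Proofs of compactness in cut distance, and the quantitative results obtained with them.}
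\label{tab}
\begin{tabular}{lllll}
\toprule
Proof & Main step & Limit & Covering number & Sampling rate\\
\midrule
Levie \cite{Levie} & energy increment & martingale & yes & separate proof\\
Regts--Schrijver \cite{RS} & energy increment & weak limit & not computed & no\\
Dole\v zal--Hladk\'y \cite{DH} & entropy minimization & weak limit & no & no\\
This paper & two variances & weak limit & yes & same proof\\
\bottomrule
\end{tabular}
\end{table}

\section{Background}

We use the definitions of \cite{Levie}. Write $[k]=\{1,\dots,k\}$. Both $[0,1]$ and $[k]$ carry the uniform probability measure, and we choose Borel representatives of all functions. For a feature vector $v$, $|v|$ is the maximum norm. The symbol $\log$ may be read in base $2$ or base $e$.

\subsection{Graphon-signals and cut distance}

Fix $r>0$. A \emph{graphon-signal} is a pair $(W,f)$, where $W:[0,1]^2\to[0,1]$ is symmetric and $f:[0,1]\to[-r,r]$. These pairs form the set $\WLr$. The \emph{cut norms} of a kernel $U$ and a signal $h$ are
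\[
\norm U_\square=\sup_{S,T\subset[0,1]}\Big|\int_{S\times T}U\Big|,
\qquad
\norm h_\square=\sup_{S\subset[0,1]}\Big|\int_Sh\Big|,
\]
with measurable $S,T$. Each is at most the corresponding $L^1$ norm. Put
\[
d_\square\big((W,f),(V,g)\big)=\norm{W-V}_\square+\norm{f-g}_\square .
\]
A \emph{relabeling} is a measure preserving bijection $\phi$ between co-null subsets of $[0,1]$. It acts by $V^\phi(x,y)=V(\phi(x),\phi(y))$ and $g^\phi=g\circ\phi$. The \emph{cut distance} is
\[
\dcut\big((W,f),(V,g)\big)=\inf_\phi d_\square\big((W,f),(V^\phi,g^\phi)\big).
\]
Modulo null sets, relabelings form a group of $d_\square$-isometries, so $\dcut$ is a pseudometric. Identifying points at distance zero gives the metric space $\tWLr$, of diameter at most $1+2r$.

\subsection{Graph-signals and sampling}

A \emph{graph-signal} on $[k]$ is a pair $(A,\mathbf f)$, with $A=(a_{ij})\in[0,1]^{k\times k}$ symmetric and $\mathbf f\in[-r,r]^k$. We regard it as a step graphon-signal by replacing node $i$ with the interval $[\frac{i-1}k,\frac ik)$.

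Let $\Lambda=(\lambda_1,\dots,\lambda_k)$ be independent uniform points of $[0,1]$. The sampled signal is $f(\Lambda)=(f(\lambda_i))_i$, and the sampled weighted graph is $W(\Lambda)=(W(\lambda_i,\lambda_j))_{i,j}$. The sampled simple graph $\mathbb G(W,\Lambda)$ contains each edge $\{i,j\}$, $i\ne j$, with probability $W(\lambda_i,\lambda_j)$, independently given $\Lambda$.

\section{Graphon-signal analysis by random probes}

This section describes the construction and states its consequences for the graphon-signal space. The proofs occupy Appendices \ref{app:basic}--\ref{app:compact}.

\subsection{Probes and fingerprints}

Fix $(W,f)\in\WLr$, points $\Lambda\in[0,1]^k$, and a symmetric $A\in[0,1]^{k\times k}$. To compare $(W,f)$ with $(A,f(\Lambda))$, we place both on the disjoint union $[0,1]\sqcup[k]$. For $x,y\in[0,1]$ and $i,j\in[k]$, define the joint edge weights and signal by
\begin{gather*}
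H(x,y)=W(x,y),\qquad H(i,y)=H(y,i)=W(\lambda_i,y),\qquad H(i,j)=a_{ij},\\
F(x)=f(x),\qquad F(i)=f(\lambda_i).
\end{gather*}
Let $m\in\NN$, and divide $[-r,r]$ into $m$ intervals of equal length, called \emph{bins}.

\begin{definition}[Fingerprints]
The \emph{probes} $\mathbf y=(y_1,\dots,y_{2m})$ are independent random nodes, the first $m$ uniform in $[0,1]$ and the last $m$ uniform in $[k]$. Given $\mathbf y$, a \emph{fingerprint} of a node $u$ consists of the bin containing $F(u)$ and of independent bits $b_1,\dots,b_{2m}$, where $b_l=1$ with probability $H(u,y_l)$. Its law $\pi_u$ is a probability vector on a set of size $m4^m$.
\end{definition}

The fingerprint distributions of the two sides, which depend on $\mathbf y$, and their mean discrepancy are
\[
P=\int_0^1\pi_x\,dx,\qquad Q=\frac1k\sum_{i=1}^k\pi_i,\qquad
\tau=\frac12\,\EE_{\mathbf y}\norm{P-Q}_1 .
\]
The two observations of the introduction take the following form.

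\begin{lemma}[Fingerprints control cut distance]
\label{lem:match}
For all $\Lambda$, $A$ and $m$ as above,
\[
\dcut\big((W,f),(A,f(\Lambda))\big)\le\frac1{\sqrt m}+\frac{2r}m+(2+2r)\tau .
\]
\end{lemma}

\begin{lemma}[Sampling preserves fingerprints]
\label{lem:hist}
Let $\Lambda$ be uniform in $[0,1]^k$, and let $A=W(\Lambda)$ or $A=\mathbb G(W,\Lambda)$. If $k\ge m^34^m$, then $\EE\tau\le1/m$.
\end{lemma}

\subsection{The sampling lemma}

Combining the two lemmas gives the estimate from which the remaining results of this section follow.

\begin{theorem}[Sampling]
\label{thm:sample}
Let $r>0$, $m\in\NN$ and $k\ge m^34^m$. For every $(W,f)\in\WLr$, and for both $A=W(\Lambda)$ and $A=\mathbb G(W,\Lambda)$,
\begin{equation}
\label{eq:sample}
\EE\,\dcut\big((W,f),(A,f(\Lambda))\big)\le\frac1{\sqrt m}+\frac{4r+2}m .
\end{equation}
Consequently, the expectation is at most $(\sqrt2+o(1))/\sqrt{\log_2k}$ as $k\to\infty$, uniformly on $\WLr$. In particular, it is less than $15/\sqrt{\log k}$ for all $k\ge K_0(r)$.
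\end{theorem}

The last assertion is \cite[Theorem 3.7]{Levie}. The order $1/\sqrt{\log k}$ is optimal even without signals \cite{KV}.

\subsection{Regularity, covering number and compactness}

\begin{theorem}[Main theorem]
\label{thm:main}
For every $r>0$, the space $(\tWLr,\dcut)$ is compact. For every $c>1$ there is $\epsilon_0=\epsilon_0(r,c)>0$ such that the following hold for $0<\epsilon<\epsilon_0$.
\begin{enumerate}
\item For every integer $k\ge2^{2c/\epsilon^2}$, each graphon-signal is at cut distance less than $\epsilon$ from a step graphon-signal over $k$ equal intervals.
\item The space $\tWLr$ is covered by $\kappa(\epsilon)=2^{k^2}$ balls of radius $\epsilon$, where $k=\lceil2^{2c/\epsilon^2}\rceil$.
\end{enumerate}
\end{theorem}

This contains \cite[Theorems 3.4 and 3.6]{Levie}, which have $9c/4$ in place of $2c$, as well as the version with $2c$ in \cite[Theorem C.2]{Levie}. Part 1 also shows that graph-signals are dense in $\tWLr$.

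\section{Consequences for MPNNs}

We next recover the results on MPNNs. The arguments of this section are condensed forms of known ones. The Lipschitz estimate follows \cite{Levie}. The generalization bound uses the partition method of Xu and Mannor \cite{XM}; robustness bounds of this kind were applied to graphon-signals in \cite{RL}.

\subsection{MPNNs and their Lipschitz continuity}

Write $T_Wh(x)=\int_0^1W(x,y)h(y)\,dy$. An MPNN with $T$ layers and normalized sum aggregation computes $f_0=f$ and
\begin{equation}
\label{eq:layer}
f_t=\eta^t\Big(f_{t-1},\ \sum_{j=1}^K\xi^{t,j}_{\rm r}(f_{t-1})\cdot T_W\big[\xi^{t,j}_{\rm t}(f_{t-1})\big]\Big),\qquad t\in[T],
\end{equation}
and returns $\Theta(W,f)=f_T$. The receiver functions $\xi_{\rm r}^{t,j}$, transmitter functions $\xi_{\rm t}^{t,j}$ and update functions $\eta^t$ are vector valued and act pointwise. Products are taken channel by channel. A layer without update has $\eta^t(a,b)=b$. Let $q$ be the largest number of message channels in a layer.

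\begin{theorem}[Lipschitz continuity]
\label{thm:lip}
Suppose that all receiver, transmitter and update functions are $L$-Lipschitz and have norm at most $B$ at the origin. There is a constant $L_\Theta$, determined by $T,K,B,L,r,q$, such that for all $(W,f),(V,g)\in\WLr$,
\[
\norm{\Theta(W,f)-\Theta(V,g)}_\square\le L_\Theta\big(\norm{W-V}_\square+\norm{f-g}_\square\big).
\]
\end{theorem}

The proof, in Appendix \ref{app:lip}, gives a recursion for $L_\Theta$. For fixed $T$ the constant is polynomial in the other parameters, and for uniformly bounded message functions it is at most exponential in $T$. The statement in \cite{Levie} does not display $r$ and $q$. Appendix \ref{app:const} shows that both must enter, and that the growth in $T$ can be doubly exponential for unbounded message functions.

By a change of variables in \eqref{eq:layer}, $\Theta(V^\phi,g^\phi)=\Theta(V,g)^\phi$. We may therefore take the infimum over relabelings in Theorem \ref{thm:lip}. In cut distance, the pooled output $\int\Theta(W,f)$ is thus $L_\Theta$-Lipschitz, and the map $(W,f)\mapsto(W,\Theta(W,f))$ is $(1+L_\Theta)$-Lipschitz.

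\subsection{Generalization}

Let $\nu$ be any Borel probability measure on $\tWLr$, and let $\nu_N$ be the empirical measure of $N$ independent samples from $\nu$. Partition $\tWLr$ into $C$ Borel classes, and let $\mathcal C(z)\in\{0,1\}^C$ indicate the class of $z$. A \emph{model} is an $L_1$-Lipschitz map $\Upsilon:\tWLr\to\RR^C$, for example a pooled MPNN. A \emph{loss} is an $L_2$-Lipschitz map $\mathcal E:\RR^{2C}\to[0,\infty)$. We take $L_1\ge1$,\footnote{The labels have norm one, so this normalization is also implicit in the bound $L+\mathcal E(0,0)$ on the loss used in \cite[Appendix G.4]{Levie}.} and in this subsection put $L=L_1L_2$. The statistical and empirical risks are
\[
\mathcal R(\Upsilon)=\int\mathcal E(\Upsilon,\mathcal C)\,d\nu,\qquad
\hat{\mathcal R}(\Upsilon)=\int\mathcal E(\Upsilon,\mathcal C)\,d\nu_N .
\]

\begin{theorem}[Generalization]
\label{thm:gen}
Let $\kappa$ be as in Theorem \ref{thm:main}, let $\epsilon$ be sufficiently small in terms of $r$ and $c$, and let $0<p<1$. With probability at least $1-p$, simultaneously for all models and losses,
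\begin{equation}
\label{eq:gen}
|\mathcal R(\Upsilon)-\hat{\mathcal R}(\Upsilon)|
\le2L\epsilon+L(1+2r)\frac{\sqrt{C\kappa(\epsilon)}+\sqrt{2\ln(1/p)}}{\sqrt N}.
\end{equation}
If $\xi(\epsilon):=\kappa(\epsilon)^2\log(\kappa(\epsilon))/\epsilon^2\le N/(2C)$, then the right-hand side is at most
\begin{equation}
\label{eq:gen2}
\epsilon\Big(2L+\frac1{\sqrt2}\big(L+\mathcal E(0,0)\big)\big(1+\sqrt{\log(2/p)}\big)\Big).
\end{equation}
\end{theorem}

The choice $\epsilon=\xi^{-1}(N/2C)$ gives \cite[Theorem 4.2]{Levie}, with failure probability $p$ in place of $Cp+2C^2/N$. Since the bound is uniform, the model and the loss may depend on the training data. The proof is in Appendix \ref{app:gen}.

\subsection{Stability under subsampling}

The last result is \cite[Theorem 4.3]{Levie}, also proved in Appendix \ref{app:gen}.

\begin{theorem}[Stability]
\label{thm:stab}
Suppose that $(W,f)\mapsto(W,\Theta(W,f))$ is $L$-Lipschitz in cut distance. For $k\ge K_0(r)$, $(W,f)\in\WLr$ and $G=\mathbb G(W,\Lambda)$,
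\[
\EE\,\dcut\Big(\big(W,\Theta(W,f)\big),\big(G,\Theta(G,f(\Lambda))\big)\Big)<\frac{15L}{\sqrt{\log k}} .
\]
\end{theorem}

\section{Discussion}

The regularity lemma, the covering number and the sampling lemma all come from the single estimate \eqref{eq:sample}. The proof also explains the shape of the covering number. Accuracy $\epsilon$ calls for about $\epsilon^{-2}$ probes on each side. These produce about $2^{2/\epsilon^2}$ fingerprints, so a somewhat larger number $k$ of nodes reproduces their frequencies. Finally, there are at most $2^{k^2}$ graphs with rounded signals on $k$ nodes.

The simplification does not remove the slow rates of the theory. The sampling rate cannot be improved in order on the whole space. Moreover, as in \cite{Levie}, the results are informative mainly for dense graphs, since a large sparse graph is close to the empty graph in cut distance.

\appendix

\section{Basic facts on couplings and probability vectors}
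\label{app:basic}

The three lemmas of this appendix are standard.

\begin{lemma}[Maximal coupling]
\label{lem:max}
For probability vectors $P,Q$ on a finite set, there is a random pair $(Z,\tilde Z)$ with marginals $P,Q$ and $\PP(Z\ne\tilde Z)=\frac12\norm{P-Q}_1$. Its law is a measurable function of $(P,Q)$.
\end{lemma}

\begin{proof}
Put mass $\min(P(z),Q(z))$ on each pair $(z,z)$. The remainders of $P$ and $Q$ have disjoint supports, and each has mass $\frac12\norm{P-Q}_1$. If this mass is positive, add their product divided by it.
\end{proof}

\begin{lemma}
\label{lem:var}
If $v_1,\dots,v_n$ are independent random probability vectors on a set of size $M$, then $\EE\norm{\sum_i(v_i-\EE v_i)}_1\le\sqrt{Mn}$.
\end{lemma}

\begin{proof}
By independence, $\EE\norm{\sum_i(v_i-\EE v_i)}_2^2\le\sum_i\EE\norm{v_i}_2^2\le n$. Apply the Cauchy--Schwarz inequality.
\end{proof}

The next lemma lets us use a coupling in place of a relabeling; for graphons see \cite{Janson}. Given a random variable $X$ on $(\Omega,\mathbb P)$, we write $X$ and $X'$ for its copies on the first and second factors of $(\Omega^2,\PP^2)$.

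\begin{lemma}
\label{lem:couple}
Let $X\in[0,1]$ and $I\in[k]$ be uniformly distributed random variables on a probability space $(\Omega,\PP)$. For every $(W,f)\in\WLr$ and every graph-signal $(A,\mathbf f)$ on $[k]$,
\[
\dcut\big((W,f),(A,\mathbf f)\big)\le
\sup_{S,T}\Big|\int_{S\times T}\big(W(X,X')-a_{II'}\big)\,d\PP^2\Big|+\EE|f(X)-\mathbf f_I|,
\]
where $S,T$ range over the events of $\Omega$.
\end{lemma}

\begin{proof}
Both sides are continuous in $(W,f)$ for the $L^1$ norm, so we may assume that $(W,f)$ is a step graphon-signal over intervals $J_1,\dots,J_n$. Let $\Omega_{si}=\{X\in J_s,\ I=i\}$. Cut each $J_s$ into intervals $J_{si}$, $i\in[k]$, and each $[\frac{i-1}k,\frac ik)$ into intervals $J'_{si}$, $s\in[n]$, so that $J_{si}$ and $J'_{si}$ both have length $\PP(\Omega_{si})$. Let $\phi$ translate $J_{si}$ onto $J'_{si}$.

The difference $(W,f)-(A,\mathbf f)^\phi$ is a step function over the intervals $J_{si}$. It has the same values and weights as the two differences on the right have over the events $\Omega_{si}$. Hence its signal part has $L^1$ norm $\EE|f(X)-\mathbf f_I|$. The integral of its kernel part over a product of two sets is affine in the measure that either set takes from any one step. The cut norm is therefore attained on unions of steps, and the corresponding unions of events give the same integral.
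\end{proof}

\section{Fingerprints and the sampling lemma}
\label{app:sample}

\subsection{Matching nodes by their fingerprints}

\begin{proof}[Proof of Lemma \ref{lem:match}]
Throughout this proof, $\Lambda$ and $A$ are fixed.

\emph{The coupling.} Draw the probes $\mathbf y$. Then draw $(Z,\tilde Z)$ from the maximal coupling of $P$ and $Q$. Finally, draw $X\in[0,1]$ with density $\pi_x(Z)/P(Z)$, and $I\in[k]$ with probabilities $\pi_i(\tilde Z)/(kQ(\tilde Z))$. Let $(\Omega,\PP)$ be the probability space of all these choices, including the probes. Then $\PP(Z\ne\tilde Z)=\tau$.

Given $\mathbf y$, the pair $(X,Z)$ has density $\pi_x(z)$. Thus $X$ is uniform and independent of $\mathbf y$, and $Z$ is a fingerprint of $X$. Likewise, $I$ is uniform and independent of $\mathbf y$, and $\tilde Z$ is a fingerprint of $I$.

\emph{Replacing one endpoint of an edge.} Let $\mathcal V$ be either $[0,1]$ or $[k]$. We claim that for every measurable $g:\mathcal V\to[0,1]$ and every event $S$,
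\begin{equation}
\label{eq:one}
\Big|\EE\Big[\one_S\int_{\mathcal V}\big(H(X,y)-H(I,y)\big)g(y)\,dy\Big]\Big|\le\frac1{2\sqrt m}+\tau .
\end{equation}
With $b_l$ and $\tilde b_l$ the bits of $Z$ and $\tilde Z$, put
\[
h(u)=\int_{\mathcal V}\big(H(u,y)-\tfrac12\big)g(y)\,dy,\qquad
Y=\frac1m\sum_l\big(b_l-\tfrac12\big)g(y_l),\qquad
\tilde Y=\frac1m\sum_l\big(\tilde b_l-\tfrac12\big)g(y_l),
\]
where the sums run over the $m$ probes in $\mathcal V$. Given $X$, the variable $Y$ is an average of $m$ independent variables in $[-\frac12,\frac12]$, each of mean $h(X)$. So $D=h(X)-Y$ satisfies $\EE D=0$ and $\EE D^2\le1/(4m)$, and
\[
|\EE[\one_SD]|=\big|\EE\big[(\one_S-\tfrac12)D\big]\big|\le\frac1{4\sqrt m}.
\]
The same holds for $\tilde D=h(I)-\tilde Y$. Moreover, $|Y-\tilde Y|\le\one_{\{Z\ne\tilde Z\}}$. The inner integral in \eqref{eq:one} is $h(X)-h(I)=D-\tilde D+(Y-\tilde Y)$, so the claim follows.

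\emph{Replacing both endpoints.} By the symmetry of $H$,
\[
W(X,X')-a_{II'}=\big[H(X,X')-H(I,X')\big]+\big[H(X',I)-H(I',I)\big].
\]
Integrate over $S\times T\subset\Omega^2$. The first bracket is bounded by \eqref{eq:one} with $\mathcal V=[0,1]$, $g(y)=\PP(T\mid X=y)$ and the event $S$. The second is bounded by \eqref{eq:one} with $\mathcal V=[k]$, $g(j)=\PP(S\mid I=j)$ and the event $T$. Hence the supremum in Lemma \ref{lem:couple} is at most $1/\sqrt m+2\tau$.

If $Z=\tilde Z$, then $f(X)$ and $f(\lambda_I)$ lie in the same bin. Therefore $\EE|f(X)-f(\lambda_I)|\le2r/m+2r\tau$, and Lemma \ref{lem:couple} completes the proof.
\end{proof}

\subsection{Fingerprints of a random sample}

\begin{proof}[Proof of Lemma \ref{lem:hist}]
The probes are independent of $(\Lambda,A)$, so we may fix them first. The last $m$ probes contain a repetition with probability at most $\binom m2/k$, and in that case we use $\frac12\norm{P-Q}_1\le1$. Otherwise they form a set $J\subset[k]$ of size $m$. Condition also on $(\lambda_j)_{j\in J}$. This determines $\pi_x$ for every $x\in[0,1]$, and hence $P$.

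For $i\notin J$, the vector $\pi_i$ is a function of $\lambda_i$ and $(a_{ij})_{j\in J}$, so these vectors are conditionally independent. We check that each has conditional mean $P$. The vector $\pi_i$ is affine in each $a_{ij}$, $j\in J$. Given $\Lambda$, these entries are independent with means $W(\lambda_i,\lambda_j)$. Averaging over them thus gives $\pi_{\lambda_i}$, and averaging over $\lambda_i$ gives $P$.

Now write $Q-P=\frac1k\sum_i(\pi_i-P)$. Apply Lemma \ref{lem:var} to the terms with $i\notin J$, and use $\norm{\pi_i-P}_1\le2$ for the other $m$ terms. For $k\ge m^34^m$ we obtain
\[
\EE\tau\le\frac12\sqrt{\frac{m4^m}k}+\frac mk+\frac1k\binom m2
\le\frac1{2m}+\frac{m^2}k\le\frac1m .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sample}]
Take expectations in Lemma \ref{lem:match} and apply Lemma \ref{lem:hist} to get \eqref{eq:sample}. The largest $m$ with $m^34^m\le k$ is $(\frac12-o(1))\log_2k$, which gives the other assertions.
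\end{proof}

\section{Covering number and compactness}
\label{app:compact}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Regularity and covering.} Fix $c'\in(1,c)$ and put $m=\lceil c'/\epsilon^2\rceil$. For all sufficiently small $\epsilon$,
\[
m^34^m\le4m^32^{2c'/\epsilon^2}\le2^{2c/\epsilon^2}
\qquad\text{and}\qquad
\frac1{\sqrt m}+\frac{5r+2}m\le\frac{\epsilon}{\sqrt{c'}}+(5r+2)\epsilon^2<\epsilon .
\]
Let $k\ge2^{2c/\epsilon^2}$ and $(W,f)\in\WLr$. Some realization of $(\mathbb G(W,\Lambda),f(\Lambda))$ is within the distance on the right of \eqref{eq:sample} from $(W,f)$. Moving its signal values to the midpoints of their bins costs at most $r/m$. Thus $(W,f)$ is at distance less than $\epsilon$ from a simple graph on $[k]$ whose signal takes values among $m$ fixed numbers. This proves part 1. The number of such graph-signals is $2^{\binom k2}m^k\le2^{k^2}$, since $m\le2^{k/2}$. This proves part 2.

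\emph{Completeness.} The space is totally bounded by part 2, so it remains to show that it is complete. We use the argument of \cite[Propositions 1 and 2]{RS}. From a Cauchy sequence, extract a subsequence with representatives $z_n\in\WLr$ satisfying $\dcut(z_n,z_{n+1})<2^{-n}$. Relabel $z_2,z_3,\dots$ in turn so that $d_\square(z_n,z_{n+1})<2^{-n}$.

The set $\WLr$ is bounded, closed and convex in the Hilbert space $L^2([0,1]^2)\oplus L^2([0,1])$. Hence a subsequence of $(z_n)$ converges weakly to some $z\in\WLr$. The function $d_\square(z_n,\cdot)$ is a supremum of weakly continuous functions, so
\[
\dcut(z_n,z)\le d_\square(z_n,z)\le\sup_{l>n}d_\square(z_n,z_l)\le2^{1-n}.
\]
The original Cauchy sequence therefore converges to the class of $z$.
\end{proof}

\section{Lipschitz bounds for MPNNs}
\label{app:lip}

\subsection{The layerwise estimate}

\begin{proof}[Proof of Theorem \ref{thm:lip}]
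We work with $\norm h_1=\int|h(x)|\,dx$, which dominates $\norm h_\square$. Let $U$ be a bounded kernel. A function with values in $[0,1]$ is the average of the indicators of its superlevel sets, so $|\int u\,T_Uv|\le\norm U_\square$ for $u,v:[0,1]\to[0,1]$. Splitting into positive and negative parts gives the bound $4\norm U_\square$ for $|u|,|v|\le1$. Taking $u=\operatorname{sign}(T_Uv)$ and summing over channels, we get
\begin{equation}
\label{eq:op}
\norm{T_Uv}_1\le4q\norm U_\square\norm v_\infty
\end{equation}
for every $v$ with at most $q$ channels.

Define
\[
r_0=r,\qquad\rho_t=B+Lr_{t-1},\qquad r_t=B+L(r_{t-1}+K\rho_t^2).
\]
By induction, on any input in $\WLr$, the receiver and transmitter values in layer $t$ are bounded by $\rho_t$, and the output of that layer is bounded by $r_t$.

Let $f_t,g_t$ be the signals computed from $(W,f),(V,g)$, and put $e_t=\norm{f_t-g_t}_1$. Write a summand of \eqref{eq:layer} as $a\cdot T_Wb$ for the first input and $a'\cdot T_Vb'$ for the second. Then
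\[
a\cdot T_Wb-a'\cdot T_Vb'=(a-a')\cdot T_Wb+a'\cdot T_W(b-b')+a'\cdot T_{W-V}b'.
\]
Since $0\le W\le1$, each of the first two terms has $L^1$ norm at most $L\rho_te_{t-1}$. By \eqref{eq:op}, the third has norm at most $4q\rho_t^2\norm{W-V}_\square$. Summing and applying $\eta^t$ gives
\[
e_t\le L(1+2KL\rho_t)e_{t-1}+4qKL\rho_t^2\norm{W-V}_\square .
\]
Separating the positive and negative parts of $f-g$ shows that $e_0\le2\norm{f-g}_\square$. The theorem thus holds with $L_\Theta=\ell_T$, where
\[
\ell_0=2,\qquad\ell_t=L(1+2KL\rho_t)\ell_{t-1}+4qKL\rho_t^2 .
\]
If all receiver and transmitter functions are bounded by $\rho$, the same argument applies with $\rho_t=\rho$.
\end{proof}

\subsection{Dependence of the constant on the parameters}
\label{app:const}

The following examples are not needed for any proof. They explain the list of parameters in Theorem \ref{thm:lip}. In both, $K=1$ and all functions are $1$-Lipschitz with norm at most $1$ at the origin.

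\paragraph{Signal range and depth.}
Let all receiver and transmitter functions be the identity, with no updates, and let $W=1$. The constant signal $a$ is mapped to $a^{2^T}$. Hence $L_\Theta\ge2^Tr^{2^T-1}$.

\paragraph{Width.}
Let $r=1$, $T=2$, $s\in\NN$ and $\gamma=1/(4s^2)$. Split one half of $[0,1]$ into equal blocks $A_i$, $i\in[s]$, and the other into equal blocks $C_u$, $u\in\{0,1\}^s$. Let $f=i/s$ on $A_i$ and $f=0$ on $C_u$. Let $W=V=0$ on $A_i\times A_j$, and $W=V=u_i$ between $C_u$ and $A_i$. On $C_u\times C_v$, let $V=\frac12$ and $W=\frac12(1+(-1)^{u\cdot v})$. The matrix $((-1)^{u\cdot v})$ has operator norm $2^{s/2}$, so $\norm{W-V}_\square\le2^{-s/2}/8$.

Take all receivers equal to $1$. The first layer has transmitter channels $b\mapsto\max(0,\frac1s-|b-\frac is|)$, $i\in[s]$, and no update. For both graphons it outputs $2\gamma u$ on $C_u$ and $0$ on $A_i$. The second layer has a channel for each nonzero $w\in\{0,1\}^s$, given by a $1$-Lipschitz extension of $2\gamma v\mapsto\gamma(-1)^{w\cdot v}$, and its update returns the largest channel. On $C_u$, all aggregated channels are equal for $V$, and passing to $W$ adds $\frac\gamma4\one_{\{w=u\}}$. So the output rises by $\gamma/4$ on a set of measure at least $\frac14$. Hence $L_\Theta\ge2^{s/2}/(8s^2)$, which is unbounded in $s$.

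\section{Generalization and stability of MPNNs}
\label{app:gen}

We use McDiarmid's inequality \cite{McD}: if a function $\Delta$ of $N$ independent variables changes by at most $a$ when one variable is changed, then $\PP(\Delta>\EE\Delta+t)\le\exp(-2t^2/(Na^2))$ for all $t>0$.

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Write $\kappa=\kappa(\epsilon)$. Make the balls of Theorem \ref{thm:main} disjoint and intersect them with the classes. This partitions $\tWLr$ into at most $C\kappa$ nonempty Borel cells $E_j$, each of diameter at most $2\epsilon$ and contained in one class. Put $\Delta=\sum_j|\nu_N(E_j)-\nu(E_j)|$. Lemma \ref{lem:var} gives $\EE\Delta\le\sqrt{C\kappa/N}$, and changing one sample changes $\Delta$ by at most $2/N$. So with probability at least $1-p$,
\[
\Delta\le\frac{\sqrt{C\kappa}+\sqrt{2\ln(1/p)}}{\sqrt N}.
\]
This event involves neither the model nor the loss.

Let $\psi=\mathcal E(\Upsilon,\mathcal C)$, and let $\bar\psi$ equal $\inf_{E_j}\psi$ on each $E_j$. Since $0\le\psi-\bar\psi\le2L\epsilon$, the integrals of $\psi-\bar\psi$ against $\nu$ and $\nu_N$ differ by at most $2L\epsilon$. The oscillation of $\psi$, and hence of $\bar\psi$, is at most $L_2\max(L_1(1+2r),1)=L(1+2r)$. So the two integrals of $\bar\psi$ differ by at most $L(1+2r)\Delta$. This proves \eqref{eq:gen}.

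For small $\epsilon$ we have $\kappa\ge\max(3,(1+2r)^2)$. If $\xi(\epsilon)\le N/(2C)$, then $N\ge2C\kappa^2/\epsilon^2$, and the last term of \eqref{eq:gen} is at most
\[
\frac{L(1+2r)\epsilon}{\sqrt{2\kappa}}\big(1+\sqrt{\ln(1/p)}\big)\le\frac{L\epsilon}{\sqrt2}\big(1+\sqrt{\log(2/p)}\big).
\]
Since $\mathcal E(0,0)\ge0$, this gives \eqref{eq:gen2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stab}]
The distance inside the expectation is at most $L\,\dcut\big((W,f),(G,f(\Lambda))\big)$. Apply Theorem \ref{thm:sample}.
\end{proof}

\end{document}
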